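# Minimum Description Length Segmentation with Recurring Regimes: Additive Approximation in Nearly Optimal Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of splitting a time series into epochs, and deciding which epochs share a model, so as to minimize a two-part description length. For regular families with $D$ parameters, we give a deterministic algorithm that loses to any competing model by at most $\varepsilon$ times the coding length of that model alone. The error does not involve the coding length of the noise. The result covers vector autoregressions with changing coefficients, means and covariances. On a series of length $T$, the running time is $2^{2^{\tilde O(1/\varepsilon)}}T^{\tilde O(\varepsilon^{-D/2})}$. Under the exponential time hypothesis and its gap version, we prove that both $1/\varepsilon$ and $\varepsilon^{-D/2}$ are optimal here up to logarithmic factors, even for changes in a Gaussian mean.

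## 1 INTRODUCTION

Many non-stationary systems keep returning to a few behaviors. A person alternates between walking and running, and a bee between turning and waggling. A good model of such a series should say when the behavior changes and which periods repeat an earlier behavior.

Wu et al. (2024) express both goals in one minimum description length (MDL) criterion, which pays for each change point but only once for each distinct parameter vector. They search for a good model by clustering sliding windows and pruning greedily. Their analysis concerns a single change point and a single pruning step. It leaves open how close to the minimum an efficient algorithm can get.

Three obstacles make this question difficult. 1. Shared parameters couple distant epochs, so dynamic programming over time does not apply. 2. The usual notion of approximation is too weak. On noisy data the total coding length is of order $T$, while a model with $k\ge1$ change points takes $O(k\log T)$ to describe. Even a factor of $1+\varepsilon$ on the total can hide every difference between the models being compared. 3. Long and short epochs can share a parameter, and they need it to very different precision.

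**Our Contribution:** We determine, up to logarithmic factors in the exponents, the time needed to find a model $\hat M$ with
$$\mathrm{CL}(Y,\hat M)\le \mathrm{CL}(Y,M)+\varepsilon\,\mathrm{CL}(M)\qquad\text{for every model }M. \tag{1}$$
Here $\mathrm{CL}(Y,M)$ is the total coding length and $\mathrm{CL}(M)$ is the part spent on the model. The result has the following properties. **(A) Additive:** The likelihood enters with coefficient one, so the error is $O(\varepsilon\log T)$ per epoch however long the epochs are. **(B) Unrestricted competitors:** There is no minimum epoch length, no minimum jump, and no bound on the number of epochs or regimes. **(C) Time-dependent data:** We need only a deterministic curvature condition on the likelihood. **(D) Nearly optimal:** Theorem 1 achieves (1) in time $2^{2^{\tilde O(1/\varepsilon)}}T^{\tilde O(\varepsilon^{-D/2})}$, and Theorem 2 gives a conditional lower bound for each factor.

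### 1.1 Related Work

Without shared parameters, segmentation is solved exactly by dynamic programming (Auger and Lawrence, 1989; Killick et al., 2012). Ignoring recurrence in this way gives (1) only with $\varepsilon$ of order $D$. Methods that share parameters use greedy search (Matsubara et al., 2014; Wu et al., 2024), alternating minimization (Hallac et al., 2017; Bemporad et al., 2018), or an integer program (Wu et al., 2020). We know of no polynomial-time guarantee like (1) for any of them.

The closest theoretical work is by Gionis and Mannila (2003). They fit a step function with few segments and few distinct levels, prove NP-hardness in general, and obtain multiplicative ratios of $3$ for $L_1$ error and $\sqrt5$ for $L_2$ error. For clustering without a time axis, Cohen-Addad et al. (2021) give schemes in fixed dimension that are nearly linear in the input size and singly exponential in a power of $1/\varepsilon$. Theorem 2 shows that neither property survives once change points are added.

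We borrow several ideas. These are periodic cutting (Hochbaum and Maass, 1985), shifted quadtrees (Arora et al., 1998b), and the sparse approximation of lower envelopes (Dudley, 1974; Agarwal et al., 2004). Chains with two alternative pairings appear in the hardness proof for planar $k$-means (Mahajan et al., 2012). Our guards, defined in Section 3, build on the proposal of Wu et al. (2024, Section 3) to place a change point using models fitted in advance.

### 1.2 Background

The exponential time hypothesis (ETH) asserts that 3-SAT on $n$ variables needs time $2^{\Omega(n)}$ (Impagliazzo and Paturi, 2001). Gap-ETH asserts the same for distinguishing satisfiable formulas with $O(n)$ clauses from those in which every assignment violates some fixed fraction of the clauses (Dinur, 2016; Manurangsi and Raghavendra, 2017).

Call a vertex cover of an $n$-vertex graph *$\gamma$-good* if it exceeds the minimum size by at most $\gamma n$. The following is a standard consequence of the PCP theorem (Arora et al., 1998a) and the linear-size reductions of Papadimitriou and Yannakakis (1991) and Alimonti and Kann (2000).

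**Fact 1.** *For some $\gamma>0$, finding a $\gamma$-good cover in graphs of maximum degree three is NP-hard. Under Gap-ETH, for some $\gamma>0$, it needs time $2^{\Omega(n)}$.*

## 2 PROBLEM FORMULATION

We observe $Y_{1-p:T}$, with $T\ge3$, and write $\lambda=\log T$. Logarithms are natural. The parameter space is a closed box $\Phi\subseteq\mathbb R^D$, possibly unbounded. Put
$$\ell_t(\phi)=-\log P_\phi(Y_t\mid Y_{t-p:t-1}),\qquad \ell_I=\sum_{t\in I}\ell_t .$$
An oracle returns a minimizer $\hat\phi_I\in\Phi$ of $\ell_I$ for any set of times $I$. Running times count arithmetic operations, evaluations of $\ell_t$, and oracle calls.

Intervals are sets $(s,t]=\{s+1,\dots,t\}$. A change point or cut at $b$ separates time $b$ from time $b+1$. It is *inside* $(s,t]$ if $s<b<t$. For vectors, $\|\cdot\|$ is the maximum norm and $|\cdot|$ is the Euclidean norm.

A model $M$ partitions $(0,T]$ into $k+1$ intervals, called *epochs*. It groups the epochs into *regimes* and gives each regime a parameter. Let $\phi(t)$ be the parameter in force at time $t$, and let $n_i$ be the number of observations in regime $i$. Then $\mathrm{CL}(Y,M)=\mathrm{CL}(Y\mid M)+\mathrm{CL}(M)$, where
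$$\mathrm{CL}(Y\mid M)=\sum_{t=1}^T\ell_t(\phi(t)),\qquad \mathrm{CL}(M)=\log(k+1)+k\lambda+\frac D2\sum_i\log n_i. \tag{2}$$
This is the criterion of Wu et al. (2024, equation (9) and Section 10), with $\log(k+1)$ in place of $\log k$ and all $D$ coordinates charged. Considering $k=0$ and $k\ge1$ separately shows that
$$(k+1)\lambda\le2\,\mathrm{CL}(M). \tag{3}$$

**Problem 1.** *Given the series and $\varepsilon\in(0,1/2]$, find a model $\hat M$ satisfying (1).*

Our assumption says that an interval of length $n$ determines its parameter at the usual rate $n^{-1/2}$.

**Assumption 1.** *The losses are twice continuously differentiable. We are given $\kappa\ge1$, $r_0>0$ and an integer $1\le W\le\kappa\lambda$. With $r(n)=r_0/\sqrt{\max(n,W)}$ and $r(I)=r(|I|)$, every interval $I$ and every $\phi\in\Phi$ satisfy:*

*(R1) If $\ell_I(\phi)\le\ell_I(\hat\phi_I)+(D+6)\lambda$, then $\|\phi-\hat\phi_I\|\le r(I)$.*

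*(R2) If $\|\phi-\hat\phi_I\|\le5r(I)$, then $|\nabla\ell_I(\phi)|\le\kappa\lambda/r(I)$ and $\nabla^2\ell_I(\phi)\preceq\kappa\lambda\, r(I)^{-2}\,\mathrm{Id}$.*

Constants in $O(\cdot)$ may depend on $D$ and $\kappa$.

Two examples will be useful. The *location family* has $\Phi=\mathbb R^D$ and $\ell_t(\phi)=\omega|Y_t-\phi|^2$ for a known $\omega>0$. Additive constants in the loss do not affect (1).

For a *Gaussian VAR*, let $x_t=(Y_t,\dots,Y_{t-p},1)$. Use the parameter $B=B_0[\mathrm{Id},-A_1,\dots,-A_p,-\mu]$, where $B_0$ is lower triangular with positive diagonal and $B_0^\top B_0=\Sigma^{-1}$. Then $\ell_t(B)=\frac12|Bx_t|^2-\sum_i\log B_{ii}$. For $\nu\ge1$, let $\Phi_\nu$ be the box in which all entries have magnitude at most $\nu$ and $B_{ii}\ge1/\nu$.

**Proposition 1.** *The location family satisfies Assumption 1 on every series, with $\kappa$ depending only on $D$. The Gaussian VAR on $\Phi_\nu$ satisfies it, with $\kappa$ depending only on $D$ and $\nu$, under the following excitation condition: for some $W\le\min(T,\nu\lambda)$, the eigenvalues of $|I|^{-1}\sum_{t\in I}x_tx_t^\top$ lie in $[1/\nu,\nu]$ for every interval with $|I|\ge W$.*

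All proofs are in Section 7.

## 3 DECOUPLING THE CHANGE POINTS

In this section we cut the series into pieces that can be segmented separately once the available regimes are known. Each piece will involve only a small part of the parameter space.

Let $m\ge16D$ be a power of four, to be chosen of order $1/\varepsilon$. Put $\delta=1/m$ and $g=2m^2+1$. Let $M^*$ minimize the right side of (1), and let $N$ be its number of epochs.

**Blocks:** A point $a\in\mathbb R^D$ *$c$-fits* an interval $J$ if $\|a-\hat\phi_I\|\le c\,r(I)$ for every subinterval $I\subseteq J$. We call $J$ *flat* if some point $1$-fits it. Flatness is tested by intersecting cubes. Single times are flat, and so are subintervals of flat intervals.

Partition the series from left to right into longest possible flat *blocks* $F_j=(b_{j-1},b_j]$. Choose a point $a_j$ that $1$-fits $F_j$. At each *boundary* $b_j$ between two blocks, let $o_j$ be the largest $n\ge0$ for which $(b_j-n,b_j+n]$ is empty or a flat subinterval of $(0,T]$. Put $u_j=\max(o_j,W)$.

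**Cuts:** The *right windows* of $b_j$ are the intervals
$$(b_j+u_jg^i,\ b_j+u_jg^{i+1}],\qquad i\ge0,\quad u_jg^{i+1}\le|F_{j+1}|/2 .$$
Its *left windows* are the intervals $(b_j-u_jg^{i+1},\,b_j-u_jg^i]$ with $i\ge0$ and $u_jg^{i+1}\le|F_j|/2$. All windows are disjoint.

List the boundaries and windows in time order. For an offset $\sigma\in\{0,\dots,m-1\}$, *select* the items whose position in the list is $\sigma$ modulo $m$. We make two kinds of cuts.

- A *hard cut* is made at every selected boundary and at every boundary with $o_j=0$.
- On each side of each boundary, the nearest selected window of that boundary, if any, is a *guard*. A *soft cut* is made at the end of the guard that faces the boundary.

The intervals between cuts are the *pieces*. An interval $U$ is a *stub* of a guard $G$ if it adjoins $G$ across the soft cut and $r(G)\le\delta\,r(U)$. In particular, $|U|<|G|$.

We cannot afford a change point at every soft cut, so epochs must be able to cross them. A stub is so short that it cannot distinguish the parameter eventually used on $G$ from the known fit $\hat\phi_G$. Its loss can therefore be evaluated without consulting the neighboring piece.

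**Lemma 1.** *For some offset $\sigma$, there is a model $M'$ with at most $2N$ epochs and $\mathrm{CL}(Y,M')\le\mathrm{CL}(Y,M^*)+O(\delta\lambda N)$ such that:*

*(i) Every epoch is flat, and its parameter $2$-fits it.*

*(ii) There is a change point at every hard cut and none inside a guard.*

*(iii) The cuts divide the epochs into at most $4N$ segments. In each epoch, every segment but one, called the core, is a stub of a guard contained in that epoch.*

For a piece $P$, let $z_P=a_j$, where $F_j$ is the first block that meets $P$.

**Lemma 2.** *There is $K=2^{O(m\log m)}$, with $K\ge1$, such that whenever $J\subseteq P$ is flat and $\phi$ $2$-fits $J$,*
$$\|\phi-z_P\|\le5r(J)+K\,r(P).$$

## 4 SEARCHING FOR SHARED REGIMES

We now choose the regimes by dynamic programming over the parameter space. Short series will be handled by exhaustive search, so assume that
$$\log(4W)\le\delta\lambda. \tag{4}$$
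In particular, $\delta\lambda\ge1$.

### 4.1 A Relaxed Problem

**Cells:** Let $s(n)$ be the largest power of two not exceeding $\delta r(n)$, and write $s(J)=s(|J|)$. Let $S(x)$ be the smallest power of two that is at least $x/\delta$.

Take nested grids of half-open cubes whose sides are the powers of two from $s_{\min}=s(T)$ to $s_{\max}=S(Kr(1))$. Translate them all by a vector in $s_{\min}\{0,\dots,s_{\max}/s_{\min}-1\}^D$. The *cells* are the top cubes that contain some $z_P$, together with their descendants. We use the following notation.

- $A_P$ is the cell of side $S(Kr(P))$ containing $z_P$.
- $Q^+$ is the largest cell containing $Q$ whose side is at most $m^2\,\mathrm{side}(Q)$.
- $\phi_Q$ is a fixed point of $Q\cap\Phi$, when this set is nonempty.
- $n(Q)$ is the largest $n\le T$ with $s(n)\ge\mathrm{side}(Q)$, or $1$ if there is none.

A cell $Q$ is *visible* from a cell $A$ if either of these conditions holds:

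(V1) $Q\subseteq A$ and $\mathrm{side}(A)\le Km^3\,\mathrm{side}(Q)$.

(V2) $A\subseteq Q^+$, and the distance from $A$ to $Q$ in the maximum norm is at most $14\sqrt m\,\mathrm{side}(Q)$.

**Configurations:** A configuration *marks* a set of cells that meet $\Phi$, and this set must be closed under taking parents. A marked cell with no marked child is a *tip*. A tip $Q$ represents a regime and costs $\frac D2\log n(Q)$. Each cell $Q$ may also hold one *pointer* $\pi(Q)$ to a marked cell of side $\mathrm{side}(Q)/\sqrt m$ contained in $Q^+$.

**Plans:** A plan for $P$ partitions it into intervals, with no division inside a guard. Each interval $J$ has one of three types and a nominal parameter $\psi_J$, which must $4$-fit $J$.

- *Shared core.* Here $\psi_J=\phi_{\pi(Q)}$ for a cell $Q$ of side $\sqrt m\,s(J)$ visible from $A_P$. The charge is $\ell_J(\psi_J)+\lambda$.
- *Private core.* Here $\psi_J=\hat\phi_J$. The charge is $\ell_J(\psi_J)+\lambda+\frac D2\lambda$.
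- *Stub.* Here $J$ is a stub of a guard $G$, and $\psi_J=\hat\phi_G$. The charge is $\ell_J(\psi_J)$.

Every interval also pays a surcharge of $(5\sqrt D\kappa+D+1)\delta\lambda$.

A *relaxed solution* consists of a configuration and a plan for each piece. Its *value* is the sum of all tip costs, charges and surcharges, minus $\lambda$.

**Lemma 3.** *Every relaxed solution can be converted, in polynomial time, into a model whose total coding length is at most its value.*

**Lemma 4.** *For some offset and translation, there is a relaxed solution of value at most $\mathrm{CL}(Y,M^*)+O(\delta\lambda N)$.*

The pointers are responsible for the exponent $D/2$. An interval $J$ needs its parameter to precision $\delta r(J)$, but it is enough to offer one such parameter per cell of side about $\sqrt\delta\,r(J)$.

### 4.2 Main Algorithm

Algorithm 1: Additive approximation of the minimum description length

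```
Input : series, box Φ, oracle, constants κ, r0, W, accuracy ε
Output: a model satisfying (1)
Choose m of order 1/ε
If (4) fails, return an optimal model by exhaustive search
Compute the blocks and windows
For each offset and each translation of the grids:
    Cut the series into pieces
    Find the best relaxed solution by dynamic programming over cells
Convert the best relaxed solution found into a model (Lemma 3)
```

**Theorem 1.** *(Upper bound) Under Assumption 1, Algorithm 1 solves Problem 1 deterministically in time*
$$2^{2^{O(\varepsilon^{-1}\log(1/\varepsilon))}}\cdot T^{\,O(\varepsilon^{-D/2}\log(1/\varepsilon))}.$$

*Proof.* See Section 7.2. □

## 5 LOWER BOUNDS

We next show that both factors in Theorem 1 are inherent in the problem.

**Theorem 2.** *(Lower bounds) Fix any $D\ge1$, and consider Problem 1 for the location family with rational data and rational $\omega$.*

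*(a) For some $c>0$, it is NP-hard with $\varepsilon=c/\log T$. Under ETH, it cannot be solved in time $2^{2^{o(1/\varepsilon)}}T^{\mathrm{poly}(1/\varepsilon)}$.*

*(b) Under Gap-ETH, there is $c>0$ such that, for every sufficiently small fixed $\varepsilon$, it cannot be solved in time $O\big(T^{\,c\varepsilon^{-D/2}/\log(1/\varepsilon)}\big)$.*

*Both parts also hold for the weaker goal $\mathrm{CL}(Y,\hat M)\le(1+\varepsilon)\min_M\mathrm{CL}(Y,M)$.*

*Proof.* See Section 7.3. □

Part (a) implies that it is NP-hard to come within a small constant number of bits per epoch of the minimum.

The two parts have different causes. In (a), a chain of about $1/\varepsilon$ epochs with geometrically varying lengths links two parameters that are $2^{\Theta(1/\varepsilon)}$ standard errors apart. In (b), a brief excursion inside a long epoch links two arbitrary scales, and each scale has room for about $\varepsilon^{-D/2}$ distinguishable regimes.

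## 6 CONCLUSION

The MDL criterion with recurring regimes can be minimized in polynomial time up to any fixed fraction of the model's own coding length. Under ETH and Gap-ETH, we have determined the price of this accuracy up to logarithmic factors in the exponents. The algorithm is not intended for practical use, and it treats $D$ and $\kappa$ as constants. Theorem 2 shows that a scalable method with such a guarantee for all $\varepsilon$ must use further properties of the data.

## 7 MISSING PROOFS

### 7.1 Proof of Proposition 1

For the location family, $\ell_I(\phi)-\ell_I(\hat\phi_I)=\omega|I|\,|\phi-\hat\phi_I|^2$. Take $W=1$, $r_0^2=(D+6)\lambda/\omega$ and $\kappa=10\sqrt D(D+6)$.

For the VAR, take $r_0=C\sqrt\lambda$ with $C$ large in terms of $D$ and $\nu$.

First let $|I|\ge W$, and put $\Gamma=|I|^{-1}\sum_{t\in I}x_tx_t^\top$. Without the box constraint, row $i$ of the optimal $B$ minimizes $\frac12b^\top\Gamma b-\log b_i$ over a coordinate subspace. Optimality in the scale of $b$ and in $b_i$ gives $b^\top\Gamma b=1$ and $1/b_i=(\Gamma b)_i\le\sqrt{\Gamma_{ii}}$. Hence $|b|\le\sqrt\nu$ and $b_i\ge1/\sqrt\nu$. This minimizer lies in $\Phi_\nu$, so $\nabla\ell_I(\hat\phi_I)=0$. On $\Phi_\nu$ the eigenvalues of the Hessian lie between $|I|/\nu$ and $(\nu+\nu^2)|I|$. This gives (R1) and (R2).

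Now let $|I|<W$. Then $r(I)\ge C/\sqrt\nu$ exceeds the diameter of $\Phi_\nu$, which gives (R1). The interval lies in one of length $W$, so its gradient and Hessian are $O(W)$ on $\Phi_\nu$. Since $\lambda/r(I)^2=W/C^2$ and $\lambda/r(I)\ge W/(C\sqrt\nu)$, (R2) follows. □

### 7.2 Proof of Theorem 1

#### 7.2.1 Technical Lemmas

We use three simple facts. The first holds because $r$ is nonincreasing, the second follows from the first, and the third follows from (R2).

(F1) If $\phi$ $c$-fits $J$ and $\|\phi'-\phi\|\le r(J)$, then $\phi'$ $(c+1)$-fits $J$.

(F2) If $J$ is flat, then $\hat\phi_J$ $2$-fits $J$.

(F3) If $\phi,\phi'\in\Phi$ both $5$-fit $J$, then $|\ell_J(\phi)-\ell_J(\phi')|\le\sqrt D\kappa\lambda\|\phi-\phi'\|/r(J)$.

We also need three facts about blocks.

(F4) A flat interval meets at most two blocks. Otherwise it would contain a whole block and the next time, contradicting the maximality of that block. In particular, $o_j\le\min(|F_j|,|F_{j+1}|)$.

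(F5) No flat interval has more than $o_j$ points on both sides of $b_j$. This follows from the definition of $o_j$.

(F6) If $o_j\ge1$, then $\|a_j-a_{j+1}\|\le4r(u_j)$. Indeed, take a point that $1$-fits $(b_j-o_j,b_j+o_j]$. Comparing it with the fit of each half shows that it lies within $2r(o_j)=2r(u_j)$ of both $a_j$ and $a_{j+1}$.

*Proof of Lemma 1.* Let $I$ be a subinterval of an epoch of $M^*$ with parameter $\phi$. Making $I$ a new regime raises $\mathrm{CL}(M^*)$ by at most $\log3+2\lambda+\frac D2\lambda\le(3+D/2)\lambda$. The optimality of $M^*$ therefore gives $\ell_I(\phi)\le\ell_I(\hat\phi_I)+(D+6)\lambda$. By (R1), the parameter of each epoch $1$-fits that epoch.

By induction, the $j$th block ends no earlier than the $j$th epoch. So there are at most $N$ blocks and at most $2N$ guards.

Let $X$ be the number of selected boundaries plus the number of change points of $M^*$ inside selected windows. The windows are disjoint, so the sum of $X$ over all offsets is at most $2N$. Fix an offset with $X\le2\delta N$.

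By (F5), every boundary with $o_j=0$ is already a change point. Add a change point at each selected boundary. Then turn each guard $G$ that has a change point inside it into a single epoch, with its own regime and parameter $\hat\phi_G$. Call the result $M'$.

A guard lies in a block and so is flat. Thus (i) follows from (F2), and (ii) holds by construction. We added at most $2X\le N$ change points and at most $X$ regimes. The overwritten guards consisted of at most $2X$ parts of old epochs, and on each part the loss grew by $O(\lambda)$ by (F3). The total increase is $O(\lambda X)=O(\delta\lambda N)$.

For (iii), consider a soft cut inside an epoch $E$. By (ii), its guard $G$ lies in $E$. Let $U$ be the segment of $E$ that adjoins $G$ across the cut. By symmetry, suppose $G$ is a right window of $b_j$ and the cut is at $b_j+x$, where $x\ge u_j$. By (F5), $E$ has at most $o_j\le x$ points to the left of $b_j$. Hence $\max(|U|,W)\le2x$, whereas $|G|=2m^2x$. So $U$ is a stub of $G$.

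No segment arises in this way from both of its ends. If one did, $E$ would contain a left window of some $b_j$ and, later, a right window of some $b_{j'}$ with $j'\ge j$. This contradicts (F5) if $j'=j$, and (F4) if $j'>j$. So an epoch with $c$ cuts inside it has $c$ distinct stubs and one remaining segment. In total there are at most $2N+2N$ segments. □

*Proof of Lemma 2.* We first show that $\|a_i-z_P\|\le Kr(P)$ for every block $F_i$ that meets $P$. This is trivial if no boundary is inside $P$.

Otherwise, consider the listed items from the first boundary inside $P$ to the last. None is selected, since that would produce a cut inside $P$. So there are fewer than $m$ of them.

If $b_i$ has exactly $w$ windows in an adjacent block $F$, then $|F|<2g^{w+1}u_i$. If the other end of $F$ is a boundary $b_{i'}$, then (F4) gives
$$u_{i'}\le\max(|F|,W)\le(2g)^{w+1}u_i .$$
Multiplying along the list shows that $u_{i'}\le(2g)^mu_i$ for any two boundaries inside $P$.

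Let $u$ be the largest of these $u_i$. Each block between two boundaries inside $P$ has length at most $2g^mu$. The same bound holds for the part of $P$ before its first inside boundary $b_i$. Indeed, if $b_i$ has fewer than $m$ left windows, then $|F_i|<2g^mu_i$. If it has at least $m$, then one of the nearest $m$ is selected, and there is a cut within $g^{m-1}u_i$ of $b_i$. The other end of $P$ is symmetric.

Hence $\max(|P|,W)\le2mg^m(2g)^mu_i$ for every boundary $b_i$ inside $P$. That is, $r(u_i)\le2^{O(m\log m)}r(P)$. These boundaries all have $o_i\ge1$, so summing (F6) proves the claim.

Finally, by (F4), some block $F_i$ contains at least half of $J$. With $I=J\cap F_i$, we get $\|\phi-a_i\|\le3r(I)\le3\sqrt2\,r(J)\le5r(J)$. □

*Proof of Lemma 3.* For each marked cell, choose a tip contained in it. A shared core $J$ that uses the pointer $\pi(Q)$ joins the regime of the tip $Q'$ chosen for $\pi(Q)$, with actual parameter $\phi_{Q'}$. This is within $s(J)\le\delta r(J)$ of $\psi_J$, so it $5$-fits $J$. A private core starts its own regime, with parameter $\psi_J$.

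Process the stubs in order of decreasing length. Let $U$ be a stub of $G$. The interval of the neighboring plan that contains $G$ is longer than $U$, so it already has an actual parameter $\phi$ that $5$-fits it. Attach $U$ to that epoch. Then
$$\|\phi-\psi_U\|=\|\phi-\hat\phi_G\|\le5r(G)\le5\delta r(U)\le r(U),$$
so $\phi$ $5$-fits $U$, and the induction continues.

By (F3), the loss on each interval exceeds its nominal loss by at most $5\sqrt D\kappa\delta\lambda$. Each epoch contains exactly one core. So the charges of $\lambda$ per core, less the $\lambda$ subtracted from the value, pay for $k\lambda$. Private regimes are paid for by their extra charges.

Suppose the regime of a tip $Q'$ consists of $q$ intervals. Its cores have $s(J)\ge\mathrm{side}(Q')$, so their lengths are at most $n(Q')$. Each stub is shorter than the interval to which it is attached. The regime therefore costs at most
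$$\tfrac D2\log\big(q\,n(Q')\big)\le\tfrac D2\log n(Q')+\tfrac D2q .$$
Lastly, $\log(k+1)$ is at most the number of intervals. Since $\delta\lambda\ge1$, the surcharges cover all the remaining terms. □

*Proof of Lemma 4.* Take the offset and the model $M'$ from Lemma 1. Its segments will be the intervals of the plans.

*Stubs.* Let $U$ be a stub of $G$ in an epoch with parameter $\phi$. Then $\|\hat\phi_G-\phi\|\le2r(G)\le2\delta r(U)$. So $\hat\phi_G$ is an allowed nominal parameter, and it raises the loss by $O(\delta\lambda)$.

*Good and bad cores.* Let $J\subseteq P$ be a core with parameter $\phi$. Write $r=r(J)$ and $x=\max(r,Kr(P))$. Lemma 2 gives $\|\phi-z_P\|\le6x$. Call $J$ *good* if both of the following hold.

- The set $\{y:\|y-\phi\|\le r\}$ lies in a single grid cube $C$ of side $S(r)$.
- The points $\phi$ and $z_P$ lie in a single grid cube of side $S(x)$.

Under a uniformly random translation, a coordinate interval of length $l$ is split by the grid of side $S$ with probability at most $(l+s_{\min})/S$. So $J$ is bad with probability at most $10D\delta$. Fix a translation with at most $20D\delta N$ bad cores, and make those cores private. By (F2) this is allowed. It does not raise the loss, and it adds $O(\delta\lambda N)$ in charges.

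*Pointers.* For each grid side $s$, let $\Theta_s$ be the set of parameters of those regimes of $M'$ that have a core $J'$ with $s(J')\le s$. For a good core as above, put
$$s=s(J),\qquad \Lambda=\kappa\lambda/r^2,\qquad \xi=\nabla\ell_J(\phi),\qquad y=\phi-\xi/(4\Lambda).$$
By (R2), $|y-\phi|\le r/4$. Let $Q$ be the cube of side $\sqrt m\,s$ containing $y$. Let $c$ be its center, and put $e=y-c$. Then $|e|\le\sqrt{D\delta}\,r/2\le r/4$.

Let $\phi'$ be the point of $\Theta_s$ nearest to $c$ in Euclidean distance, with a fixed rule for ties. Let $\pi(Q)$ be the cube of side $s$ containing $\phi'$. This depends only on $Q$, so different cores never ask for conflicting pointers. Mark all such cubes $\pi(Q)$ and their ancestors.

Put $\Delta=\phi'-\phi$. Since $\phi\in\Theta_s$, we have $|\phi'-c|\le|\phi-c|\le r/2$, and so $|\Delta|\le r$. Expanding $|\phi'-c|^2\le|\phi-c|^2$ gives
$$\xi\cdot\Delta\le-2\Lambda|\Delta|^2+4\Lambda|\Delta||e| .$$
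Together with the Hessian bound in (R2), this yields
$$\ell_J(\phi')-\ell_J(\phi)\le-\tfrac32\Lambda|\Delta|^2+4\Lambda|\Delta||e|\le\tfrac83\Lambda|e|^2\le D\kappa\delta\lambda .$$
By (F1), $\phi'$ $3$-fits $J$ and $\phi_{\pi(Q)}$ $4$-fits $J$. By (F3), passing from $\phi'$ to $\phi_{\pi(Q)}$ costs a further $O(\delta\lambda)$.

*Visibility.* Both $Q$ and $\pi(Q)$ lie in $C$, and $C$ lies in the top cube containing $z_P$. So they are cells. Also $\mathrm{side}(C)<2mr$ and $\mathrm{side}(Q)>r/(2\sqrt m)$. The ratio of these sides is less than $4m^{3/2}\le m^2$, so $C\subseteq Q^+$ and the pointer is allowed.

If $x=Kr(P)$, then $Q\subseteq A_P$ and $\mathrm{side}(A_P)<2mKr$, so (V1) holds. If $x=r$, then $A_P\subseteq C\subseteq Q^+$ and $\|y-z_P\|\le7r<14\sqrt m\,\mathrm{side}(Q)$, so (V2) holds. Every good core can therefore be shared.

*Tips.* Attribute each $\pi(Q)$ to a regime that put $\phi'$ into $\Theta_s$. The cubes attributed to regime $i$ all contain its parameter, so at most one of them is a tip. Such a tip $Q'$ has side at least $s(J')$ for some core $J'$ of that regime.

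The inequality $s(n)\ge s(J')$ implies $r(n)>r(J')/2$. Hence $n(Q')\le4\max(|J'|,W)\le4Wn_i$. By (4), the tip costs at most $\frac D2\log n_i+\frac D2\delta\lambda$.

There are $O(N)$ regimes and segments, and one core per epoch. The value is therefore at most $\mathrm{CL}(Y,M')+O(\delta\lambda N)$, and Lemma 1 completes the proof. □

#### 7.2.2 Theorem 1

*Proof.* If (4) fails, then $\lambda<m\log(4\kappa\lambda)$, so $T\le2^{O(m\log m)}$. We try all of the at most $T^T$ assignments of times to regimes and fit each with the oracle. This takes time $2^{2^{O(m\log m)}}$.

Otherwise, Lemmas 3 and 4 and inequality (3) give
$$\mathrm{CL}(Y,\hat M)\le\mathrm{CL}(Y,M^*)+O(\delta)\,\mathrm{CL}(M^*).$$
Choose $m=\Theta(1/\varepsilon)$ so that the factor $O(\delta)$ is at most $\varepsilon$. The definition of $M^*$ then gives (1).

It remains to minimize the relaxed value. The numbers of offsets, translations and cells are all $(KmT)^{O(1)}$. The *state* of a cell is its mark together with its pointer, and it takes $m^{O(1)}$ values. We assign each cost and constraint to a cell from which all the states it involves are visible.

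- The tip cost of $Q$, and the rule that $Q$ is marked if a child is, are assigned to $Q$.
- The rule that $\pi(Q)$ is marked is assigned to $Q^+$.
- The cost of the cheapest plan for $P$ is assigned to $A_P$. Given the visible states, it is found by a shortest path computation over the positions in $P$.

For a fixed $Q$, the cells from which $Q$ is visible form a connected subtree. Those given by (V1) form a path upward from $Q$. Those given by (V2) include $Q$ and are closed under taking parents as far as $Q^+$.

Now, for each cell $A$ and each choice of the states visible from $A$, store the least total cost assigned to $A$ and its descendants. Let $A'$ be a child of $A$. By connectedness, any state involved both within and outside the subtree of $A'$ is visible from both $A'$ and $A$. Each entry is therefore the cost assigned to $A$ plus, for each child, the least entry that agrees on the common states. The minima at the top cells add up to the optimum.

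Finally, we count the cells visible from $A$. Condition (V1) contributes $(Km)^{O(1)}$ cells. Condition (V2) contributes $m^{O(1)}$ cells smaller than $A$, since their sides are at least $\mathrm{side}(A)/m^2$. It contributes $O(m^{D/2})$ cells at each of the $O(\log(KmT))$ remaining levels. Each table thus has at most
$$2^{2^{O(m\log m)}}\,T^{O(m^{D/2}\log m)}$$
entries, and the total running time is polynomial in this bound. □

### 7.3 Proof of Theorem 2

#### 7.3.1 Technical Lemma

Fix a graph of maximum degree three on vertices $1,\dots,n$, where $n$ is large. Let $\eta>0$ be a small constant depending only on $D$ and $\gamma$.

A *run* has a value $x\in\mathbb Q^D$ and a weight $w>0$. A *gadget* is a sequence of runs. A *labeling* gives each run a level $\phi\in\mathbb R^D$. Its cost is the sum of $w|x-\phi|^2$ over the runs, plus the number of adjacent pairs of runs with different levels. A *group* is a maximal stretch of runs with the same level.

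A *gadget system with margin $\rho\le1$* has a site $x_v$ for each vertex and a set $Z$ of auxiliary sites, with pairwise disjoint open Euclidean balls around all sites. For each edge $e$, it has a gadget and a number $f_e$ satisfying two conditions.

(G1) For either endpoint $v$ of $e$, some labeling with levels in $Z\cup\{x_v\}$ costs at most $f_e+\eta\rho$.

(G2) Every labeling costs at least $f_e-\eta\rho$. It costs at least $f_e+\rho$ if no level lies in the ball of either endpoint.

**Lemma 5.** *Suppose a gadget system has $\Xi\ge|Z|$ runs in total, all weights are integer multiples of $w_*$, and all radii are at least $\varrho$. Let $H$ be an integer that is at least $n$, $1/\rho$, $1/(w_*\varrho^2)$, and the total weight divided by $w_*$. Then there is an instance of the location family with $n\le T\le H^{O(1)}$ for which any solution of Problem 1 with $\varepsilon\le\eta\rho n/\Xi$ yields a $\gamma$-good cover. Building the instance and extracting the cover take time polynomial in $T$ and the size of the system.*

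*Proof.* Set
$$R=\lceil D/\rho\rceil,\qquad L_1=H^{\lceil1/\eta\rceil},\qquad L_2=H^3L_1,\qquad\omega=\lambda w_*/L_1 .$$
Take $R$ copies of each gadget. Write a run of weight $w$ as $L_1w/w_*$ equal observations, so that its loss is $\lambda w|x-\phi|^2$. For each $z\in Z$, take a *forcing run* of $L_2$ observations equal to $z$. Call the gadget copies and forcing runs *items*, and let $q$ be their number.

Choose a remote site $z_\infty$ with a ball of radius $\varrho$. The series begins with a forcing run at $z_\infty$. The items follow, each succeeded by one observation at $z_\infty$, which we also regard as a run. We take $z_\infty$ so far away that an epoch containing both $z_\infty$ and another value costs more than twice the bound (5) below.

The observations outside forcing runs number at most $L_2$, and $T\le H^5L_1$. Thus $\log L_1\ge(1-5\eta)\lambda$. Rounding $\omega$ to a rational with polynomially many bits changes the coding lengths below by $O(1)$, so we ignore it. Put
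$$\mu=\tfrac D2\lambda,\qquad \mathcal B=\lambda\Big(2q+R\sum_ef_e\Big)+(|Z|+1)\tfrac D2\log L_2 .$$

*From a cover to a model.* Let $V^*$ be a minimum cover. Label each gadget by (G1), using an endpoint in $V^*$, and give every other run its own value as its level. The regimes at $Z\cup\{z_\infty\}$ satisfy $\sum\log(n_i/L_2)\le1$. Since $R\rho\le D+1$, this model $M$ has
$$\mathrm{CL}(Y,M)\le\mathcal B+\mu|V^*|+O(\eta n\lambda+\lambda). \tag{5}$$
Also $\mathrm{CL}(M)=O(\lambda R\Xi)$, so $\varepsilon\,\mathrm{CL}(M)=O(\eta n\lambda)$. Any solution $\hat M$ of Problem 1 therefore obeys a bound of the form (5).

*From a model to a cover.* We first remove all change points inside runs without increasing $\mathrm{CL}(Y,\hat M)$. If such a point has the same regime on both sides, delete it. Otherwise, slide it left or right until it meets an end of the run or another change point. The loss is affine in its position and the terms $\log n_i$ are concave, so one of the two extremes is no worse.

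If a regime becomes empty at an extreme, read its $\log n_i$ as $-\log2$, which preserves concavity on the integers. The discrepancy $\frac D2\log2$ is less than the $\lambda$ saved when the epoch vanishes.

Now let $V_0$ consist of the vertices whose balls contain the level of some gadget run. Add one endpoint of each uncovered edge to obtain a cover $V$. We can identify the following separate contributions to the coding length.

- There are change points at both ends of every item, which cost $2q\lambda$.
- Each forcing run either has its level in its ball, giving a regime of cost at least $\frac D2\log L_2$, or has loss at least $\omega L_2\varrho^2\ge D\lambda$.
- Each vertex of $V_0$ gives another regime, of cost at least $\frac D2\log L_1\ge(1-5\eta)\mu$.
- The copies of the gadget of $e$ cost at least $\lambda R(f_e-\eta\rho)$. They cost at least $\lambda Rf_e+\mu$ if $V_0$ does not cover $e$.

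The regimes counted here are distinct because the balls are disjoint. Hence $\mathrm{CL}(Y,\hat M)\ge\mathcal B+\mu|V|-O(\eta n\lambda)$. Comparing with (5) gives $|V|\le|V^*|+O(\eta n+1)$, with a constant that depends only on $D$. For small $\eta$, the cover is $\gamma$-good. □

In both systems below, $f_e$ is at most the number of runs in its gadget. The right side of (5) is then itself $O(\lambda R\Xi)$. So the same proof applies to a multiplicative $(1+\varepsilon)$-approximation, which gives the last sentence of Theorem 2.

#### 7.3.2 Theorem 2(a)

*Proof.* Properly color the graph with colors $\chi(v)\in\{0,1,2,3\}$, and put $h=\lceil2\log_2n\rceil$. All values and sites lie on the first coordinate axis. Let $x_v=2(2^h-1)\chi(v)+v$.

Consider an edge $uv$ with $a=\chi(v)-\chi(u)\in\{1,2,3\}$. Its gadget has runs $B_0,\dots,B_{2h}$.

- For $0\le i\le h$, the value of $B_i$ is $x_u+a(2^i-1)$.
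- For $0\le i<h$, the value of $B_{2h-i}$ is $x_v-a(2^i-1)$.
- Both $B_i$ and $B_{2h-i}$ have weight $4^{1-i}/a^2$ for $1\le i\le h$. The two end runs have weight $8/a^2$.

The values increase along the gadget. From either end, the gaps are $a,2a,\dots,2^{h-1}a$, except that one central gap is perturbed by $v-u$. This is a relative change of $O(1/n)$, and we suppress the resulting $O(1/n)$ errors in the costs.

Merging runs of weights $w,w'$ at distance $l$ costs $ww'l^2/(w+w')$. This equals $4/5$ for an interior adjacent pair and $8/9$ for an end pair. Relative to keeping the runs separate, an interior pair saves $1/5$ and an end pair saves $1/9$.

The optimal level of an unperturbed pair is displaced from its outer run $B_i$ or $B_{2h-i}$ toward the middle. The displacement is $a/9$ for $i=0$, and $a2^i/5$ for $1\le i<h$. Put all points given by this rule into $Z$. They are non-integer multiples of $1/45$, while the $x_v$ are distinct integers. So open balls of radius $1/90$ around the sites are disjoint.

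Let $f_e=2h-(h-1)/5-1/9$. Leaving either end run alone and pairing the other runs achieves this cost, which proves (G1).

For (G2), we bound the cost of a labeling from below by placing each group at its weighted mean. Appending a run of weight $w$ and value $x$ to a group of weight $w'$ and mean $\bar x<x$ adds $ww'(x-\bar x)^2/(w+w')$ to the loss. This only grows if $w$ increases or if weight is added at the left end of the group.

To bound the increment for a group of three or more runs, it is therefore enough to check three consecutive runs. Up to scale they have one of the following patterns, or a heavier end run.

| Weights | Positions | Loss added by the third run, in gadget units |
|---|---|---|
| $16,4,1$ | $0,1,3$ | $28/15$ |
| $4,1,4$ | $0,2,4$ | $36/5$ |
| $1,4,16$ | $0,2,3$ | $28/15$ |

Splitting off the last run of such a group thus lowers the bound by more than $1/2$. It remains to consider labelings whose groups have at most two runs.

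- With fewer than $h$ pairs, the cost is at least $f_e+1/9$.
- With $h$ pairs and a single run in the interior, both end pairs occur, so the cost is at least $f_e+4/45$.
- Otherwise the single run is an end run, and the cost is at least $f_e$. If its level misses the ball of its vertex, the cost is higher by at least $(8/9)/90^2>1.09\cdot10^{-4}$.

So (G2) holds with $\rho=10^{-4}$ for large $n$.

Here $\Xi=O(n\log n)$, and $w_*=4^{1-h}/36$ gives $H=n^{O(1)}$. By Lemma 5 and Fact 1, Problem 1 is NP-hard with $\varepsilon=c/\log T$.

A 3-SAT formula on $n'$ variables leads to an instance with $T=(n')^{O(1)}$ and $1/\varepsilon=O(\log n')$. The running time in (a) would then be $2^{(n')^{o(1)}}$, contradicting ETH. □

#### 7.3.3 Theorem 2(b)

*Proof.* Fix an integer $b\ge2$. Put $\beta=Cb$, where $C$ is a large integer depending only on $D$ and $\eta$. Split the four color classes into *layers* of at most $b^D$ vertices each, numbered $1,\dots,h$ with $h\le n/b^D+4$. The endpoints of each edge lie in different layers.

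Place the vertices of layer $j$ at distinct points of $2\beta^j\{b+1,\dots,2b\}^D$. The auxiliary sites of this layer will have the form $x_u\pm\beta^je_1$, where $e_1$ is the first unit vector. Give all sites of layer $j$ balls of radius $\beta^j/2$. The balls around distinct sites are disjoint, and by parity no auxiliary site is a vertex site.

Let $uv$ be an edge, with $u$ in layer $j$ and $v$ in layer $j'>j$. Put $l=|x_v-x_u|$, so that $b\beta^{j'}\le l\le4b\sqrt D\beta^{j'}$. The gadget has three runs, with values and weights
$$(x_u-\beta^je_1,\ w),\qquad(x_v,\ w'),\qquad(x_u+\beta^je_1,\ w),\qquad\text{where }w=\frac1{4\beta^{2j}},\quad w'=\frac3{2l^2}.$$
Put the two outer values into $Z$. Round $w'$ to a multiple of $w_*=\beta^{-2h-4}/4$, which changes it by a relative $O(\beta^{-2})$.

Let $f_e=2$ and $\rho=1/(64Db^2)$. Using the level $x_u$ throughout costs $2+O(\beta^{-2})$. Giving each run its own value costs exactly $2$. For large $C$, this proves (G1).

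For (G2), we consider the number of groups.

- *One group.* The cost at level $\phi$ is $\frac12+2w|\phi-x_u|^2+w'|\phi-x_v|^2$. Since $w'/w=O(\beta^{-2})$, its minimum is $2-O(\beta^{-2})$, attained within $\beta^j/4$ of $x_u$. A level outside the ball of $u$ costs at least $2w(\beta^j/4)^2=1/32$ more.
- *Two groups.* The middle run shares a level with a neighbor, so the cost is at least $5/2-O(1/\beta)$.
- *Three groups.* The cost is at least $2$. If the middle level misses the ball of $v$, the cost is at least $2+w'\beta^{2j'}/4\ge2+\rho$.

So (G2) holds for large $C$.

Now $\Xi=O(n)$, so Lemma 5 applies whenever $\varepsilon\le c'/b^2$, where $c'$ does not depend on $b$. Given a small $\varepsilon$, take $b=\lfloor\sqrt{c'/\varepsilon}\rfloor$. For large $n$,
$$\log T=O(h\log\beta+\log n)=O(nb^{-D}\log b).$$
An algorithm running in time $O(T^x)$ would therefore find $\gamma$-good covers in time $2^{O((x+1)nb^{-D}\log b)}$. By Fact 1, Gap-ETH forces
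$$x+1=\Omega(b^D/\log b)=\Omega\big(\varepsilon^{-D/2}/\log(1/\varepsilon)\big).$$
This proves (b). □
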